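# On the Throughput Lost by ACK-Driven Rate Adaptation over Drifting Wireless Links under Jamming

Claude

*Autonomous unpublished manuscript*

## Abstract

A rate adaptation algorithm learns its link from acknowledgments, so a jammer can mislead it as well as destroy its packets. We determine the resulting throughput loss up to constant factors. The setting is the packetized Gaussian jamming game of Firouzbakht, Noubir and Salehi, with one rate per packet chosen from a continuum and one reliable ACK/NACK bit. The noise level is unknown, lies in a known range, and moves by at most a known small amount $\epsilon$ per packet. The jammer has peak and average power limits and knows everything except the transmitter's current and future random choices.

Relative to a transmitter that is told the noise levels, the optimal worst-case long-run loss per packet has order $\min\{\epsilon^{1/2},\epsilon^{3/5}J_{Ave}^{-1/10}\}$ when the average jamming power $J_{Ave}$ is at most an explicit threshold. It has order $\epsilon^{1/2}$ for each fixed $J_{Ave}$ above the threshold. Two explicit algorithms, one for each side, attain these orders without knowing $J_{Ave}$. When the noise level is constant, $J_{Ave}$ is below the jamming threshold, and both are unknown, the optimal total loss over a given horizon of $T$ packets has order $\log T$.

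**Keywords:** Jamming, rate adaptation, acknowledgment feedback, game theory.

## 1. Introduction

A wireless transmitter rarely knows the highest rate its link can carry. It infers that rate from the fate of earlier packets, and must keep doing so as the link changes. This inference is a target for attack, because a jammed packet looks the same as a packet sent too fast. Noubir et al. [3] showed that a little well-placed interference can hold deployed IEEE 802.11 algorithms at low rates. Proposed defenses include randomized adaptation [4] and joint rate and frequency selection [5].

Firouzbakht, Noubir and Salehi [1, 2] studied the best possible rate selection against a power-limited jammer. They modeled it as a zero-sum game and found a threshold $J_{TH}$ on the average power, beyond which the jammer does as much harm as one that always uses its peak power $J_{Max}$. Their transmitter knows the noise level and the jammer's limits. It has nothing to learn, so it cannot be misled.

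Learning a rate from ACK/NACK bits [6] is closely related to learning a posted price from sales. Kleinberg and Leighton [7] obtained regret of order $T^{2/3}$, up to logarithms, against the best fixed price on an arbitrary sequence. For a value that drifts by $\epsilon$ per round and is not otherwise attacked, Paes Leme et al. [8] showed that the loss per round is $\epsilon^{1/2}$ up to logarithms.

Corruption-robust pricing [9, 10] loses a constant for each corrupted round. That bound is linear in $T$ here, since a jammer with positive average power can corrupt a constant fraction of the packets. Budgets on the total size of the corruptions are treated in [11] for the symmetric estimation loss. We know of no earlier tight bound for drift combined with an energy-limited adversary.

In this work, we ask how closely a transmitter that sees only acknowledgments can approach the value of the game in [1]. Under the model of Section 2, our contributions are the following.

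- We find the order of the optimal loss for every average jamming power (Theorem 1). The exponent of $\epsilon$ is $1/2$ without a jammer, $3/5$ for a fixed positive power up to a threshold, and $1/2$ again above it. The threshold tends to $J_{TH}$ as the noise range shrinks.
- We give algorithms that attain these orders with a few state variables. One of them loses $O(\epsilon^{1/2})$ against every jammer. Misleading the transmitter therefore cannot raise the order of the loss above that of an unjammed link.
- We construct matching attacks. They work even when the transmitter knows both power limits.
- For a constant link with $J_{Ave}\le J_{TH}$, we show that not knowing the noise level and $J_{Ave}$ costs order $\log T$ in total (Theorem 2). The general method of [7], which aims at a stronger benchmark, gives about $T^{2/3}$.

Sections 2 and 3 define the system and the game. Section 4 solves the informed game and states the main theorem. Section 5 presents the algorithms, Section 6 treats the constant link, and Section 7 concludes. The attacks are in Appendix A and the proof of Theorem 2 is in Appendix B.

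**Table 1: Notation**

| Parameter | Description |
|---|---|
| $P$, $N_t$, $J_t$ | Transmitter, noise and jamming powers |
| $J_{Max}$, $J_{Ave}$ | Jammer's peak and average power limits |
| $x_t$, $r(x_t)$ | Level and rate of packet $t$ |
| $\theta_t$, $z_t$ | Highest decodable level without and with jamming |
| $f(\theta)=\theta-D(\theta)$ | Highest level that survives peak jamming |
| $\epsilon$ | Bound on the drift of $\theta_t$ per packet |
| $V$, $\Lambda$ | Informed game value and optimal loss |

## 2. System Model

### 2.1 Channel Model

Packets $t=1,\dots,T$ cross an AWGN channel with noise power $N_t\in[N_{Min},N_{Max}]$, where $0<N_{Min}<N_{Max}$. Put $R(\nu)=\frac12\ln(1+P/\nu)$. As in [1], a packet is delivered if and only if its rate is at most $R(N_t+J_t)$. The noise sequence is fixed in advance and is arbitrary apart from the drift bound of Section 3.1.

### 2.2 Jammer Model

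The jammer chooses powers $J_t\in[0,J_{Max}]$, where $J_{Max}>0$, subject to $\mathbb E\sum_tJ_t\le TJ_{Ave}$. It may randomize. It knows the noise sequence, the transmitter's algorithm, and all earlier rates, acknowledgments and random choices. It does not see the random choices made for the current packet.

### 2.3 Transmitter Model

The transmitter picks one rate per packet and then learns, without error, whether the packet was delivered. Our algorithms know $P$, the noise range, the drift bound and an upper bound on $J_{Max}$.

## 3. Game Model

### 3.1 The Strategy Sets

We index rates by a *level*:
$$x(\nu)=\int_\nu^{N_{Max}}\frac{du}{R(u)},\qquad r(x(\nu))=R(\nu).$$
Since $r'(x(\nu))=PR(\nu)/(2\nu(\nu+P))$, the function $r$ is increasing and convex. Let $\theta_t=x(N_t)\in[0,\bar\theta]$ and $z_t=x(N_t+J_t)$. We choose the unit of power so that $\bar\theta\le1/2$. Then
$$J_t=\int_{z_t}^{\theta_t}r(x)\,dx .$$
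The drift bound is $|\theta_{t+1}-\theta_t|\le\epsilon$. Up to a constant factor, this is the same as a bound on $|N_{t+1}-N_t|$.

Define $D(\theta)$ by $\int_{\theta-D(\theta)}^\theta r=J_{Max}$, and put $f(\theta)=\theta-D(\theta)$. The jammer chooses $z_t\in[f(\theta_t),\theta_t]$ and the transmitter chooses $x_t$. A packet with $x_t>\bar\theta$ is simply lost.

The known bound on $J_{Max}$ provides a number $\hat G\ge D(0)+1$. On $[-\hat G,\bar\theta]$ there are constants with
$$0<r_0\le r\le r_1,\qquad 0<c_1\le r'\le c_2 .$$
We have $f'(\theta)=r(\theta)/r(f(\theta))\in(1,r_1/r_0]$, so $D$ is strictly decreasing.

Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ and $\asymp$ depend only on $P,N_{Min},N_{Max},J_{Max}$ and $\hat G$.

### 3.2 The Payoff Function

Packet $t$ pays $g_t=r(x_t)\mathbf 1\{x_t\le z_t\}$. Let $V$ be the value per packet of the *informed game*, in which the transmitter is told $\theta_1,\dots,\theta_T$ and both power limits. The optimal loss is
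$$\Lambda(\epsilon,J_{Ave})=\inf_{\text{algorithms}}\ \limsup_{T\to\infty}\ \sup_{(\theta_t),\ \text{jammers}}\Big(V-\frac1T\,\mathbb E\sum_tg_t\Big).$$
The algorithms in this infimum may know both power limits.

## 4. Game Characterization

### 4.1 Value of the Informed Game

The informed game is solved by the equalizing strategies of [1], which also arise in robust pricing [12]. For $0\le G\le D(\theta)$, the *equalizer of width $G$* is the law on $[\theta-G,\theta]$ with
$$\Pr[z\ge x]=r(\theta-G)/r(x).$$
It holds every level to an expected payoff of at most $r(\theta-G)$. Its average power is
$$e(\theta,G)=\int_{\theta-G}^\theta\big(r(x)-r(\theta-G)\big)dx\ \in\ \big[c_1G^2/2,\ c_2G^2/2\big].\tag{1}$$
This increases with $G$ and, by convexity, with $\theta$. The threshold of [1] is $J_{TH}(\theta)=e(\theta,D(\theta))$. Ours is
$$J_C=e\big(0,D(\bar\theta)\big),$$
which tends to $J_{TH}(0)$ as $N_{Min}\to N_{Max}$.

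Put $r_\theta(x)=r(\max\{x,f(\theta)\})$. With signed integrals, define
$$b_t(G)=\frac1G\int_{\theta_t-G}^{z_t}r_{\theta_t},\qquad B(G)=\frac1G\Big(\frac1T\sum_t\int_{\theta_t-G}^{\theta_t}r_{\theta_t}-J_{Ave}\Big).$$
Also put $b_t(\infty)=r(f(\theta_t))$ and $B(\infty)=\frac1T\sum_tb_t(\infty)$. Every admissible jammer satisfies
$$\mathbb E\sum_tb_t(G)\ge TB(G),\tag{2}$$
with equality if it spends its whole budget or if $G=\infty$. When $G\le D(\theta_t)$, we may replace $r_{\theta_t}$ by $r$ in $b_t(G)$.

**Lemma 1.** *Let $G^*\in[0,D(0)]$ be the least solution of $\frac1T\sum_te(\theta_t,\min\{G,D(\theta_t)\})=J_{Ave}$, and let $G^*=\infty$ if there is none.*

*(a) $V=\frac1T\sum_tr_{\theta_t}(\theta_t-G^*)$. Moreover $V\ge B(G)$ for all $G\in(0,\infty]$, with equality at $G^*$ if $G^*>0$.*

*(b) If $G^*\le G$ and $0<G<\infty$, then $V\le B(G)+c_2G$.*

*(c) If $J_{Ave}\le J_C$, then $G^*\le D(\bar\theta)$ and $G^*\asymp J_{Ave}^{1/2}$.*

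*Proof.* The informed transmitter can draw $U$ uniformly from $[\theta_t-G,\theta_t]$ and send at level $\max\{U,f(\theta_t)\}$. For $G=\infty$ it sends at $f(\theta_t)$. This earns at least $b_t(G)$ in expectation, so by (2) it guarantees $B(G)$.

The equalizers of widths $\min\{G^*,D(\theta_t)\}$ respect the budget and hold the payoff to the average in (a). That average equals $B(G^*)$, because
$$\int_{\theta-G}^\theta r_\theta=G\,r_\theta(\theta-G)+e(\theta,\min\{G,D(\theta)\}).$$
If $G^*=0$, let $G\to0$. This proves (a).

For (b), we have $V\le\frac1T\sum_tr(\theta_t)$, the function $r_\theta$ is $c_2$-Lipschitz, and $J_{Ave}\le c_2G^2/2$. Part (c) follows from (1) and $e(\theta,D(\bar\theta))\ge J_C$. ∎

### 4.2 Order of the Optimal Loss

**Theorem 1.**

1. *(Weak jammer.) For all sufficiently small $\epsilon>0$, uniformly over $0\le J_{Ave}\le J_C$,*
$$\Lambda(\epsilon,J_{Ave})\asymp\min\big\{\epsilon^{1/2},\ \epsilon^{3/5}J_{Ave}^{-1/10}\big\}.$$
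2. *(Powerful jammer.) For each fixed $J_{Ave}>J_C$, we have $\Lambda(\epsilon,J_{Ave})\asymp\epsilon^{1/2}$ as $\epsilon\to0$. The constant in the lower bound may depend on $J_{Ave}$.*

*Each upper bound is attained by one algorithm that does not use $J_{Ave}$.*

The smaller loss in part 1 does not mean that jamming raises the throughput. A weak jammer lowers $V$, and the randomization it needs for this makes precise knowledge of $\theta_t$ less valuable.

The following heuristic explains the exponent. An uncertainty $\Delta$ about $\theta_t$ builds up in $\Delta/\epsilon$ packets, and one failed probe removes it. The jammer gains $\eta\Delta$ per packet by shifting its jamming probability by $\eta$ according to the hidden value of $\theta_t$. The shift leaks that value through the acknowledgments, which limits $\eta$ to about $\Delta^{1/2}$. Balancing $\epsilon/\Delta$ against $\Delta^{3/2}$ gives $\epsilon^{3/5}$.

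## 5. Game Analysis

This section proves the upper bounds of Theorem 1. We write $\mathbb E_t$ for expectation given the past and $z_t$.

### 5.1 Probing the Link

A jammer can cause a NACK but cannot cause an ACK. Both algorithms use this to maintain a certified level $h_t\le\theta_t$, starting from $h_1=0$. Set
$$c_3=\frac{r_0}{\hat G+\bar\theta},\qquad C_1=c_2+r_1,\qquad A=\frac{256\,C_1}{c_3}.$$

*Probing with step $\sigma$* makes each packet, independently with probability $q=A\epsilon/\sigma\le1/2$, a probe at level $h_t+\sigma$. Let $S_t$ indicate a delivered probe. The update is
$$h_{t+1}=\max\{0,\ h_t+\sigma S_t-\epsilon\}.$$
The gap $\Delta_t=\theta_t-h_t$ stays nonnegative, and
$$-\epsilon\le\Delta_{t+1}-\Delta_t+\sigma S_t\le2\epsilon .\tag{3}$$

The jammer can keep the gap large by destroying probes, but it pays in energy. The next lemma quantifies this in terms of
$$\Gamma_t(y)=C_1\mathbf 1\{h_t+y\le z_t\}-c_3 .$$

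**Lemma 2.** *Let $w\ge0$ be nondecreasing on $[0,\infty)$ with $w(2y)\le4w(y)$, and let $k(y)=\int_0^yw$. Over $n$ consecutive packets probed with step $\sigma$,*
$$\mathbb E\sum_t\int_0^{\Delta_t}w(y)\Big(\Gamma_t(y)+\frac{c_3}2\Big)dy\le C\Big(nk(2\sigma)+\frac{k(\bar\theta)}\epsilon\Big).$$

*Proof.* We have $k(2y)\le8k(y)$ and $2\epsilon\le\sigma$. Hence $k(y+2\epsilon)\le8k(y)+k(2\sigma)$.

Let $I_t=\mathbf 1\{z_t\ge h_t+\sigma\}$, so that $\mathbb E_tS_t=qI_t$, and let $\Phi(y)=\int_0^yk$. By (3),
$$\Phi(\Delta_{t+1})-\Phi(\Delta_t)\le2\epsilon k(\Delta_t+2\epsilon)-\sigma S_tk(\Delta_t-\sigma).$$
Summing and using $q\sigma=A\epsilon$ gives
$$A\,\mathbb E\sum_tI_tk(\Delta_t-\sigma)\le16\,\mathbb E\sum_tk(\Delta_t)+2nk(2\sigma)+\bar\theta k(\bar\theta)/\epsilon .$$
On the other hand,
$$\int_0^{\Delta_t}w(y)\mathbf 1\{h_t+y\le z_t\}dy\le k(2\sigma)+8I_tk(\Delta_t-\sigma).$$
The first term suffices unless $I_t=1$ and $\Delta_t>2\sigma$, and in that case $k(\Delta_t)\le8k(\Delta_t-\sigma)$. The claim follows because $128C_1/A=c_3/2$. ∎

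We also use the standard guarantee for projected gradient descent.

**Lemma 3** (Zinkevich [13]). *Let $W_1$ and $G$ lie in an interval of length $L$, and let $|y_i|\le r_1$. If $W_{i+1}$ is $W_i-y_i/\sqrt i$ clipped to the interval, then $\sum_{i\le M}(W_i-G)y_i\le(L^2/2+r_1^2)\sqrt M$.*

### 5.2 Powerful Jammer

The first algorithm loses $O(\epsilon^{1/2})$ for every $J_{Ave}$.

**Algorithm P.** Probe with step $\sigma=\epsilon^{1/2}$. Keep a width $W\in[\sigma,1/\sigma]$ and a floor estimate $\hat f$, initially $\bar\theta$. Write $\tilde r(x)=r(\max\{x,\hat f\})$.

1. On a non-probe packet, draw $U$ uniformly from $[h-W,h]$ and send at level $\max\{U,\hat f\}$. Call a NACK with $U\le\hat f$ a *miss*.
2. For that packet, let $\tilde g=r(\hat f)$ if $U\le\hat f$ and $\tilde g=g$ otherwise. Update $W$ as in Lemma 3 with $y=\tilde g-\tilde r(h-W)$.
3. After a miss, lower $\hat f$ by $\sigma$. After every packet, raise it by $r_1\epsilon/r_0$, up to $\bar\theta$.

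*Proof of the upper bound in part 2.* A miss implies $\hat f>f(\theta_t)$, so $\hat f\ge f(\theta_t)-\sigma$ at all times. There are therefore $O(T\sigma+1/\sigma)$ misses.

Fix $G\in[\sigma,1/\sigma]$, drop the index $t$, and put $b'=\frac1G\int_{h-G}^{\min\{z,h\}}r_\theta$. Then
$$b(G)-b'=\frac1G\int_h^\theta\big(r_\theta(x)\mathbf 1\{x\le z\}-r_\theta(x-G)\big)dx\le\min\{1,1/G\}\int_0^\Delta\Gamma(y)\,dy .\tag{4}$$
Indeed, the integrand is at most $\min\{c_2G,r_1-r_0\}$ for $x\le z$ and at most $-r_0$ otherwise. Lemma 2 with $w=1$ bounds the expected sum of (4) by $O(T\sigma+1/\epsilon)$.

Next put $\tilde z=\max\{z,\hat f\}$ and $\tilde b=\frac1G\int_{h-G}^{\min\{\tilde z,h\}}\tilde r$. We claim that $b'\le\tilde b+c_2\sigma$. If $z\ge h-G$, this follows from $\tilde z\ge z$ and $\tilde r\ge r_\theta-c_2\sigma$. If $z<h-G$, then $b'=-\frac1G\int_z^{h-G}r\le\tilde b$.

On a non-probe packet, $\tilde g=\tilde r(U)\mathbf 1\{U\le\tilde z\}$. Since $\tilde r$ is positive and nondecreasing,
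$$G\tilde b\le W\,\mathbb E_t\tilde g+(G-W)\tilde r(h-W).$$
This says $G(\tilde b-\mathbb E_t\tilde g)\le(W-G)\mathbb E_ty$. By Lemma 3, the expected sum of $\tilde b-\tilde g$ is $o(T)$ for fixed $\epsilon$. Each probe and each miss costs at most $r_1$ more. Altogether,
$$\mathbb E\sum_t\big(b_t(G)-g_t\big)\le CT\sigma+o(T).$$

If $G^*<\infty$, take $G=\max\{G^*,\sigma\}$ and apply (2) and Lemma 1. If $G^*=\infty$, take $G=1/\sigma$ and use $b_t(G)\ge(1-\sigma D(0))\,r(f(\theta_t))$. ∎

### 5.3 Weak Jammer

To do better, the transmitter must probe less often and leave the levels in $(h_t,\theta_t]$ unused. It compensates with extra weight $m$ on a thin strip just below $h_t$. Levels in the strip succeed whenever the unused ones would, and they never exceed $\theta_t$. The weight is learned from importance-weighted feedback, a device from adversarial bandits [14].

**Algorithm W.** Let $\rho_0\le1/2$ be a small constant fixed below, and let $W_0=\rho_0^{-5/2}\epsilon^{1/2}$. Work in blocks of $n=\lceil\epsilon^{-2}\rceil$ packets. Each block has a width $W\in[W_0,\hat G]$ and uses
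$$\rho=(\epsilon/W^2)^{1/5}\le\rho_0,\qquad s=\rho W,\qquad\sigma=\rho^2W.$$
Probe with step $\sigma$, so that $q=A\rho^3W$. Start each block with $m=0$, and write $\ell=h+m-W$.

1. On a non-probe packet, draw $U$ uniformly from $[\ell,h+m]$. If $U\le h$, send at level $U$. Otherwise send at a uniform level in the strip $[h-s,h]$.
2. If the packet was sent in the strip, put $\hat u=\dfrac{W(g-r(\ell))}{(1-q)(s+m)}$. For any other packet put $\hat u=0$.
3. After every packet, add $\xi=\epsilon\hat u/s-(A+1)\epsilon$ to $m$ and clip to $[0,W/2]$.
4. After the block, update $W$ as in Lemma 3, with $y$ the block average of $g_t-r(\ell_t)$.

We require $A\rho_0^3\hat G\le1/2$, which gives $q\le1/2$. Since $\ell\le h-s$, the strip has probability $(1-q)(s+m)/W$. Therefore
$$u_t:=\mathbb E_t\hat u_t=\frac1s\int_{h_t-s}^{h_t}r(x)\mathbf 1\{x\le z_t\}dx-r(\ell_t).$$
Define
$$a_t(y)=r(h_t+y)\mathbf 1\{h_t+y\le z_t\}-r(\ell_t),\qquad Q_t=\int_0^{\Delta_t}a_t(y)\,dy-m_tu_t .$$
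Thus $Q_t$ is the gain forgone on the unused levels minus the gain from the extra weight.

**Lemma 4.** *In each block, given the past, $\mathbb E\sum_t(Q_t+r_1qW)\le C_2n\rho^3W^2$. The constant $C_2$ does not depend on $\rho_0$.*

*Proof.* Put $K=2+2(c_2+A+1)/c_3$ and
$$\kappa(y)=\min\Big\{1,\frac{K(s+y)}W\Big\},\qquad w(y)=\kappa(y)(W+y),\qquad m_t^*=\int_0^{\Delta_t}(1-\kappa).$$
Then $w$ is admissible in Lemma 2, and $0\le m_t^*\le W/2$. Checking the cases $\kappa<1$ and $\kappa=1$ shows that
$$K(1-\kappa(y))(s+y)\le w(y)\le2K(s+y).\tag{5}$$

*Step 1: two bounds on $a_t$.* For $0<y\le\Delta_t$,
$$a_t(y)\le u_t+c_2(s+y),\qquad a_t(y)\le(W+y)\Gamma_t(y).$$
For the first bound, if $z_t\ge h_t$ then $u_t\ge r(h_t-s)-r(\ell_t)$, and otherwise $a_t(y)=-r(\ell_t)\le u_t$. For the second, $a_t(y)$ is at most $c_2(W+y)$ if $h_t+y\le z_t$, and at most $-r_0$ otherwise.

Combining the two bounds with weights $1-\kappa$ and $\kappa$ gives
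$$Q_t\le(m_t^*-m_t)u_t+c_2\int_0^{\Delta_t}(1-\kappa)(s+y)\,dy+\int_0^{\Delta_t}w\,\Gamma_t .\tag{6}$$

*Step 2: $m_t$ does nearly as well as $m_t^*$.* Clipping implies $(m_t+\xi_t-m_{t+1})(m_t^*-m_{t+1})\le0$. Hence
$$\xi_t(m_t^*-m_t)\le\xi_t(m_{t+1}-m_t)+(m_{t+1}-m_t)m_t^*-(m_{t+1}-m_t)m_{t+1}.\tag{7}$$
We sum each term on the right over the block.

For the first term, $|\hat u_t|\le2r_1/\rho$ gives $|\xi_t|\le C\rho^3W$. Because $m$ starts at zero and stays nonnegative,
$$\sum_t|m_{t+1}-m_t|\le2(\epsilon/s)\sum_t\max\{\hat u_t,0\}.$$
Also $\mathbb E_t\max\{\hat u_t,0\}\le c_2W$. The expected sum of the first term is thus at most $C(\epsilon/s)n\rho^3W^2$.

For the second term, $m_t^*$ is a nondecreasing 1-Lipschitz function of $\Delta_t$, so (3) gives $m_t^*-m_{t+1}^*\le\epsilon+\sigma S_t$. On a probe, $m_{t+1}\le m_t$. Summation by parts then bounds the sum by $W^2+\sum_tm_t(\epsilon+\sigma S_t)$. Its expectation is at most $W^2+(A+1)\epsilon\,\mathbb E\sum_tm_t$.

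The third term is at most $(m_t^2-m_{t+1}^2)/2$, so its sum is nonpositive.

The left side of (7) has conditional mean $(\epsilon u_t/s-(A+1)\epsilon)(m_t^*-m_t)$. The multiples of $\mathbb E\sum_tm_t$ on the two sides cancel. Dividing by $\epsilon/s$ leaves
$$\mathbb E\sum_t(m_t^*-m_t)u_t\le(A+1)s\,\mathbb E\sum_tm_t^*+Cn\rho^3W^2+C/\epsilon .\tag{8}$$

*Step 3: combining.* By (5) and the choice of $K$,
$$(A+1)sm_t^*+c_2\int_0^{\Delta_t}(1-\kappa)(s+y)\,dy\le\frac{c_3}2\int_0^{\Delta_t}w .$$
Insert this and (8) into (6), and apply Lemma 2. By (5), $k(2\sigma)\le8Ks\sigma=8K\rho^3W^2$. Finally, $k(\bar\theta)\le C$, $qW=A\rho^3W^2$, and $1/\epsilon\le n\epsilon\le n\rho^3W^2$. ∎

*Proof of the upper bound in part 1.* Let $\epsilon$ be so small that $W_0\le D(\bar\theta)$, and take $G=\max\{G^*,W_0\}\le D(\bar\theta)$. We drop the index $t$ and put $d=\ell-(\theta-G)=G-W+m-\Delta$. Since $r'\ge c_1$, for either sign of $d$,
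$$Gb(G)=\int_{\theta-G}^zr\le d\,r(\ell)-\frac{c_1}2d^2+\int_\ell^\theta r(x)\mathbf 1\{x\le z\}dx .$$
The sampling rule gives
$$W\,\mathbb E_tg\ge\int_\ell^hr(x)\mathbf 1\{x\le z\}dx+m\big(u+r(\ell)\big)-r_1qW .$$
Together these yield
$$G\big(b(G)-\mathbb E_tg\big)\le(W-G)\big(\mathbb E_tg-r(\ell)\big)+Q+r_1qW-\frac{c_1}2d^2 .\tag{9}$$

By Lemma 3, the first term on the right has expected sum $o(T)$ for fixed $\epsilon$. Choose $\rho_0$ so that also $C_2\rho_0^3\le c_1/32$. Lemma 4 controls the other terms in each block:

- If $W\ge4G$, then $d\le-W/4$, and their expected sum is nonpositive.
- If $W<4G$, their expected sum is at most $C_2n\rho^3W^2\le C_2n\epsilon^{3/5}(4G)^{4/5}$.

An incomplete last block costs $o(T)$. Dividing (9) by $G$ and summing gives
$$\mathbb E\sum_t\big(b_t(G)-g_t\big)\le CT\epsilon^{3/5}G^{-1/5}+o(T).$$
Now apply (2) and Lemma 1. If $G^*<W_0$, the additional loss $c_2W_0$ has the same order as $\epsilon^{3/5}W_0^{-1/5}$. Since $G\asymp\max\{J_{Ave}^{1/2},\epsilon^{1/2}\}$, the bound follows. ∎

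## 6. Static Case

Suppose that $\theta_t=\theta$ for all $t$. Then $V$ is the value of the continuous game in [1], and the quantity of interest is the total loss.

**Theorem 2.** *For each $T\ge2$ there is an algorithm, using neither $\theta$ nor $J_{Ave}$, such that*
$$\mathbb E\sum_tg_t\ge TV-C\ln T$$
*for every $\theta\in[0,\bar\theta]$, every $J_{Ave}\le J_{TH}(\theta)$ and every admissible jammer. Conversely, every algorithm that does not know $J_{Ave}$ loses at least $c\ln T-C$ for some $J_{Ave}\le J_{TH}(0)$, even if it knows that $\theta=0$.*

The algorithm backs off its probing, in the spirit of AARF [15]. Its width update is a follow-the-leader rule (compare [16]), arranged to remain accurate as $J_{Ave}\to0$.

**Algorithm S.** Put $\beta=c_3/(6(C_1+r_1\hat G))$ and $n_i=i+4(c_2+r_1)/c_1$. Start with $h=0$, $\tau=1$ and $W=1/T$.

1. With probability $\sigma=1/\tau$, probe at level $h+\sigma$. If the probe is delivered, add $\sigma$ to $h$ and halve $\tau$.
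2. Otherwise send at a uniform level in $[h-W,h]$. On the $i$-th such packet, put $y=g-r(h-W)$ and $\chi=\sqrt{1-2y/(c_1n_iW)}$. Replace $W$ by $\min\{\hat G,\chi W\}$.
3. After every packet, add $\beta$ to $\tau$.

## 7. Conclusions

We determined the order of the throughput lost by a transmitter that must learn a drifting link from acknowledgments while under attack. With the right algorithm, no jammer raises this loss above the order $\epsilon^{1/2}$ of an unjammed link. For a fixed positive average power at or below the threshold, the order is $\epsilon^{3/5}$.

Our constants are not optimized and depend on the noise range. We have not treated finite rate tables, unreliable acknowledgments or an unknown drift bound. The attack behind the exponent $3/5$ overhears earlier rates and acknowledgments, and we leave open the exponent for a jammer that cannot.

## Appendix A. Optimal Jamming Strategies

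We prove the lower bounds of Theorem 1 against an arbitrary algorithm.

For a height $\Delta$, let $n=\lceil\Delta/\epsilon\rceil$. A *block* now has $3n$ packets. Within it, $\psi_t$ rises linearly from $0$ to $\Delta$, stays at $\Delta$ for a *plateau* of $n$ packets, and falls linearly to $0$. A hidden bit $\omega\in\{0,1\}$ decides whether the link follows this bump.

### A.1 Negligible Jamming Power

This argument follows [8]. Take $\Delta=\epsilon^{1/2}$, $\theta_t=\omega\psi_t$ and no jamming. Let $p$ be the probability that a positive level is used in the block when $\omega=0$. The two cases give the same observations until such a level is used.

Relative to $\sum_tr(\theta_t)$, the loss is at least $pr_0$ if $\omega=0$. It is at least $(1-p)c_1n\Delta\ge(1-p)c_1$ if $\omega=1$. Choosing the worse bit block by block gives a loss of $c\epsilon^{1/2}$ per packet.

By Lemma 1, $V\ge\frac1T\sum_tr(\theta_t)-CJ_{Ave}^{1/2}$. Hence $\Lambda\ge c\epsilon^{1/2}$ whenever $J_{Ave}\le c_0\epsilon$, for a small constant $c_0$.

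### A.2 Weak Jammer

Let $c_0\epsilon<J_{Ave}\le J_C$. Define $G\le D(\bar\theta)$ by $e(0,G)=J_{Ave}$, and put $v=r(-G)$. Assume first that $\rho=(\epsilon/G^2)^{1/5}$ is at most a sufficiently small constant $\rho_1$. Set
$$s=\rho G,\qquad\Delta=\rho^2G,\qquad\eta=c_4s,\qquad c_4=\frac{c_1r_0}{2r_1}.$$
Then $1\le n\rho^3G\le2$. In each block let $\theta_t=\omega\psi_t$, with a fresh fair bit $\omega$.

**The attack.** Let $\pi$ be the posterior probability of $\omega=1$ given the earlier levels and acknowledgments. The jammer computes $\pi$ by Bayes' rule and conditions its play on it, as in [17]. The transmitter's private coins carry no further information about $\omega$.

The block *stops* when $\pi$ first leaves $[1/4,3/4]$. A packet is *active* if it lies on the plateau and the block has not stopped. Put $\mu=\omega-\pi-\rho/8$ on active packets and $\mu=0$ on all others. Let $\phi(x)$ be $1+x/s$ clipped to $[0,1]$. The jammer draws $z_t\in[-G,\theta_t]$ with
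$$F(x):=\Pr[z_t\ge x]=\frac{v+\eta\mu\phi(x)}{r(x)}.$$

This is a valid law. We have $F(-G)=1$ and $F\ge r_0/(2r_1)$, and $F$ is nonincreasing because $(rF)'\le c_4\le r'F$. It respects the peak limit, because $\Delta\le\bar\theta/2$ and $G+\Delta\le D(\bar\theta/2)$ for small $\rho_1$.

**The benchmark.** Given $\omega$ and the past,
$$G\,\mathbb Eb_t(G)=\int_{-G}^{\theta_t}rF-\int_{-G}^{\theta_t-G}r\ \ge\ vG+\eta\mu\Big(\frac s2+\theta_t\Big)-\frac{c_2\Delta^2}2 .$$
On an active packet, the posterior mean of $\mu(s/2+\omega\Delta)$ is
$$-\Delta/16+\pi(1-\pi-\rho/8)\Delta\ \ge\ \Delta/16 .$$
Let $p$ be the probability that the block stops. Summing over the block,
$$\mathbb E\sum_t\big(b_t(G)-v\big)\ge(1-p)c_4/16-C\rho .\tag{10}$$

**The transmitter.** Let $d_t$ be $v$ minus the expected payoff, given the transmitter's history and $x_t$. After the stop, $d_t\ge0$. Before the stop, we claim that $d_t\ge0$ and that the conditional variance of the next posterior is at most $Cd_t$. There are three cases.

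- If $x_t>0$, the expected payoff is at most $\frac34(v+\eta)$. Hence $d_t\ge r_0/8$, while the variance is at most $1$.
- If the packet is active and $x_t\in[-s,0]$, the ACK probability is $\bar F=(v-\eta\rho\phi/8)/r$. Hence $d_t=\eta\rho\phi/8$ and $\bar F(1-\bar F)\ge cG$. The variance is
$$\frac{\pi^2(1-\pi)^2(\eta\phi/r)^2}{\bar F(1-\bar F)}\le\frac{C\eta^2\phi}G\le Cd_t .$$
- In every other case the acknowledgment is independent of $\omega$, and $d_t\ge0$.

The stopped posterior is a martingale starting at $1/2$. It follows that $p/16\le C\,\mathbb E\sum_td_t$. Adding this to (10) gives
$$\mathbb E\sum_t\big(b_t(G)-g_t\big)\ge c$$
in each block, once $\rho_1$ is small.

**Meeting the budget.** Run $\lfloor T/6n\rfloor$ blocks. Fix values of their bits for which the expected sum of $b_t(G)-g_t$ is at least its average over the bits. For large $T$, this sum is at least $cT\rho^3G$. Each of these packets has conditional mean power
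$$\int_{-G}^{\theta_t}r(1-F)=J_{Ave}+O(\rho^2G^2).$$

At least $T/2$ packets remain. On them, keep $\theta_t=0$ and use the equalizer of the width $G_2$ that makes the total expected energy exactly $TJ_{Ave}$. Since $\partial e/\partial G\ge c_1G$, we have $|G_2-G|=O(\rho^2G)$, and so $G_2\le D(0)$. On these packets,
$$\mathbb Eb_t(G)\ge r(-G_2)-\frac{c_2(G_2-G)^2}{2G}\ge\mathbb Eg_t-C\rho^4G .$$

Equality holds in (2), and $V\ge B(G)$. For small $\rho_1$ we conclude that
$$\Lambda\ge c\rho^3G=c\,\epsilon^{3/5}G^{-1/5}\asymp\epsilon^{3/5}J_{Ave}^{-1/10}.$$

If instead $(\epsilon/G^2)^{1/5}>\rho_1$, run the same attack with the smaller drift $\rho_1^5G^2$. It gives $\Lambda\ge c\rho_1^3G$, which is at least a constant times $\epsilon^{1/2}$ because $J_{Ave}>c_0\epsilon$. This completes part 1. ∎

### A.3 Powerful Jammer

Fix $J_{Ave}>J_C$. Constants in this subsection may depend on it. Choose $G_1\in(D(\bar\theta),D(0))$ and $\alpha\in(0,1/2)$ with
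$$\alpha J_{Max}+e(0,G_1)\le J_{Ave}.$$

**The attack.** Take $\Delta=\epsilon^{1/2}$, $\theta^0=\bar\theta-\Delta$ and $\theta_t=\theta^0+\omega\psi_t$. Put
$$f_0=f(\theta^0),\quad f_1=f(\bar\theta),\quad v=r(f_0),\quad d=r(f_1)-v,\quad\zeta=2d/r(f_1).$$
Then $c_1\Delta\le d\le C\Delta$. For small $\epsilon$, also $f_1<\theta^0$ and $D(\theta^0)<G_1$. The jammer draws $z_t\in[f(\theta_t),\theta_t]$ independently, with
$$\Pr[z_t\ge x]=\min\{1-\zeta,\ v/r(x)\}\qquad\text{for }f(\theta_t)<x\le\theta_t .$$

**The benchmark.** On this range, $r(x)\Pr[z_t\ge x]$ equals $v$ except on an interval of length $O(\Delta)$, where it is $v-O(\Delta)$. For every $G\in[G_1,\infty]$, therefore,
$$\mathbb Eb_t(G)=v+\big(1-D(\theta_t)/G\big)\big(r(f(\theta_t))-v\big)-O(\epsilon).$$
The sum over the block is at least $3nv+c_5\omega-O(\epsilon^{1/2})$, where $c_5=c_1(1-D(\bar\theta)/G_1)$.

**The transmitter.** Suppose $\omega=0$. Let $n_1$ and $n_2$ be the expected numbers of packets sent in $(f_0,f_1]$ and above $\theta^0$. In expectation these earn at most $v-d$ and $0$, and all others earn at most $v$. The expected shortfall $L$ from $3nv$ thus satisfies $L\ge dn_1+r_0n_2$.

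Couple the runs with $\omega=0$ and $\omega=1$, using the same transmitter coins and the same quantiles for $z_t$. Their acknowledgments can first differ only at a packet of one of those two kinds. At the first kind this has probability at most $\zeta$. So the runs separate with probability at most $\zeta n_1+n_2\le CL$.

When $\omega=1$, only levels in $(f_0,f_1]$ earn more than $v$ in expectation, and by at most $d$. The expected block payoff is then at most
$$3nv+d(n_1+3nCL)\le3nv+C_3L .$$
Hence, for one of the two bits and all $G\ge G_1$,
$$\mathbb E\sum_t\big(b_t(G)-g_t\big)\ge\max\{L,\ c_5-C_3L\}-O(\epsilon^{1/2})\ge c .$$

**Meeting the budget.** Run $\lfloor\alpha T/3n\rfloor$ blocks, choosing the bits one at a time in this way. Then move $\theta_t$ to $0$ in $O(1/\epsilon)$ unjammed packets.

On the remaining packets, use the equalizer of a width $G\in[G_1,D(0)]$ that exhausts the budget. If no width exhausts it, use width $D(0)$ and set $G=\infty$. The choice of $\alpha$ ensures that one of these options is admissible.

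In both cases $\mathbb Eb_t(G)\ge\mathbb Eg_t$ on the remaining packets, and equality holds in (2). Hence $\Lambda\ge c\alpha/n\ge c'\epsilon^{1/2}$. This completes part 2. ∎

## Appendix B. Proof of Theorem 2

### B.1 Upper Bound

We may assume $1/T\le D(\bar\theta)$. Take $G=\max\{G^*,1/T\}\le D(\theta)$. By (2) and Lemma 1, it suffices to show that $\mathbb E\sum_t(b_t(G)-g_t)\le C\ln T$. Put $b_t'=\frac1G\int_{h_t-G}^{\min\{z_t,h_t\}}r$.

**Probing.** Define $\Delta_t$, $I_t$ and $S_t$ as in Section 5.1, now with step $\sigma_t$. A delivered probe has $\sigma_t\le1/2$, so $1\le\tau_t\le t$. We have
$$\mathbb E_t[\tau_{t+1}\Delta_{t+1}]\le\tau_t\Delta_t+\beta\Delta_t-I_t\Delta_t/2 .$$
Summing gives
$$\mathbb E\sum_tI_t\Delta_t\le2\beta\,\mathbb E\sum_t\Delta_t+1 .\tag{11}$$

Next, $\ln\tau_{t+1}-\ln\tau_t\ge\beta\sigma_t/2-S_t$, so $\frac\beta2\sum_t\sigma_t\le\ln(T+1)+\sum_tS_t$. We count the delivered probes in two groups.

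- Those with $\sigma_t\le\beta\Delta_t$ number at most $\beta\,\mathbb E\sum_tI_t\Delta_t$ in expectation.
- Each of the others multiplies $\Delta_t$ by at most $1-\beta$ and requires $\Delta_t\ge1/T$. There are at most $1+\beta^{-1}\ln T$ of them.

With (11), this gives
$$\mathbb E\sum_t\sigma_t\le4\beta\,\mathbb E\sum_t\Delta_t+C\ln T .\tag{12}$$

Inequality (4) holds equally with $r$ in place of $r_\theta$. It implies
$$b_t(G)-b_t'+r_1\sigma_t\le\min\{1,1/G\}\big((C_1+r_1\hat G)\sigma_t+C_1I_t\Delta_t-c_3\Delta_t\big).$$
By (11), (12) and the choice of $\beta$, the expected sum is at most $C\ln T$. The term $r_1\sigma_t$ pays for the probes. It remains to bound $b'-g$ on the other packets.

**Width.** On the $i$-th non-probe packet, $r'\ge c_1$ gives, as in (9),
$$G(b'-\mathbb E g)\le(W-G)\,\mathbb Ey-\frac{c_1}2(W-G)^2 ,$$
where the expectation is over the level drawn. Since $y=\frac12c_1n_iW(1-\chi^2)$, we have the identity
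$$(W-G)y-\frac{c_1}2(W-G)^2=\frac{c_1}2\Big(n_{i-1}(W-G)^2-n_i(\chi W-G)^2\Big)+Gy\,\frac{1-\chi}{1+\chi}.$$
Capping at $\hat G$ only moves $\chi W$ toward $G$, so the first term on the right telescopes. Its initial value is at most $CG^2$, because $1/T\le G$. The last term is at most $Gr_1|\ln\chi|$. It therefore suffices to show that $\sum_i|\ln\chi_i|\le C\ln T$.

Since $y\le c_2W$, we have $\chi^2\ge1-2c_2/(c_1n_i)\ge1/2$. Each downward step thus contributes $O(1/n_i)$.

If the cap applies, then $\hat G^2<\chi^2W^2\le W^2+\hat G/2$. Hence $W^2\ge1/2$, and the step again contributes $O(1/n_i)$.

The uncapped upward steps total at most $\ln(\hat GT)$ plus the downward steps. This proves the upper bound. ∎

### B.2 Lower Bound

We use a running-mean adversary of the kind used for quadratic loss in [18]. Let $\theta=0$, and write $V(j)$ for the value at budget $j\in[0,J_{TH}(0)]$. From $V=r(-G)$ and $j=e(0,G)$ we get
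$$V'=-1/G,\qquad V''=\frac1{G^3r'(-G)}\ge c .$$

Choose $j_0>0$ so small that the equalizer of mean power $2j_0$ never exceeds power $J_{TH}(0)$. For a large constant $t_0$, put
$$j_t=\frac{t_0j_0+J_1+\dots+J_t}{t_0+t}.$$
Let $M_t$ be $j_t$ stopped when it first leaves $[3j_0/4,5j_0/4]$. Jam packet $t+1$ with the equalizer of mean power $M_t$.

Then $M_t$ is a martingale with steps $O(1/(t_0+t))$. For large $t_0$ it stays in $[j_0/2,2j_0]$, and by Kolmogorov's inequality it never stops with probability at least $1/2$. On this range the variance of $J_{t+1}$ is bounded below. Hence
$$\mathbb EV(M_{t+1})-\mathbb EV(M_t)\ge c/(t_0+t+1)^2 .$$

Every transmitter earns at most $V(M_t)$ in expectation on packet $t+1$. Summing,
$$\mathbb E\sum_tg_t\le\sum_{t=0}^{T-1}\mathbb EV(M_t)\le T\,\mathbb EV(M_T)-c\ln T+C .$$

After a stop, the conditional mean of $j_T$ is $M_T$, so $\mathbb EV(M_T)\le\mathbb EV(j_T)$. Let $\bar J=\frac1T\sum_tJ_t\le J_{TH}(0)$. Convexity also gives $TV(j_T)\le TV(\bar J)+C$.

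The sequence $(J_t)$ is independent of the transmitter. Some fixed realization of it, with budget $J_{Ave}=\bar J$, therefore causes a loss of at least $c\ln T-C$. ∎
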